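# SCOUT: The Exact Minimax Regret of Bandits with Unbounded Stochastic Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose each observation in a $K$-armed bandit is replaced by an arbitrary outlier with probability $\varepsilon$. Arms whose means differ by up to some $D>0$ can then be made indistinguishable, so every algorithm has worst-case regret at least $(1-1/K)DT$. Known upper bounds lose a constant or logarithmic factor in this term and add a learning cost of order at least $\sqrt T$. We prove that the minimax regret *equals* $(1-1/K)DT$, with no remainder, at every horizon beyond $\widetilde O(K^2/\varepsilon^2)$. This holds for bounded rewards, for rewards with a bounded moment, and for every dominated convex family, without any symmetry assumption. For bounded rewards we determine the learning cost at shorter horizons up to logarithmic factors. It grows like $\sqrt{KT}$, levels off at $K/\varepsilon$, and then disappears, so the threshold $K^2/\varepsilon^2$ is sharp up to such factors. Beyond a larger polynomial horizon, the exact formula also holds against adaptive corruption. For Gaussian rewards it holds up to an additive constant.

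## 1 Introduction

We study the following model, which is the bandit version of the contamination model of Huber (1964). There are $K\ge2$ arms with unknown reward distributions $\mu_1,\dots,\mu_K$ from a known family $\mathcal L$. In round $t$ the algorithm pulls an arm $A_t$ and earns a draw from $\mu_{A_t}$. What it observes has law
$$\mu_{A_t}\odot H:=(1-\varepsilon)\mu_{A_t}+\varepsilon H,$$
where $\varepsilon\in(0,\frac12)$ is known and $H$ is an arbitrary distribution on $\mathbb R$. The corruption is *fixed* if $H$ depends only on the arm. It is *adaptive* if $H$ may also depend on $t$ and on the whole past.

Agrawal, Mathieu, Basu and Maillard (2024) proved an instance-dependent lower bound in this model and proposed the algorithm CRIMED for Gaussian rewards. Their upper bound concerns instances whose gaps all exceed $\Delta_{\min}=2\Phi^{-1}\big(\frac1{2(1-\varepsilon)}\big)$, a condition that cannot in general be verified from the observations. They close by asking about non-symmetric and non-parametric rewards, where robustness to outliers must be traded against bias in estimating the mean. We drop the gap condition and answer their question in the minimax sense.

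**Regret.** Let $m(\cdot)$ denote the mean, $\Delta_a=\max_b m(\mu_b)-m(\mu_a)$, and $N_a$ the number of pulls of arm $a$ in $T$ rounds. The minimax regret is
$$\mathcal R_T=\inf_{\text{algorithms}}\ \sup_{\mu\in\mathcal L^K,\ \text{corruption}}\ \sum_a\Delta_a\,\mathbb E N_a ,$$
where algorithms may randomise and know $T$. We write $\mathcal R_T^{\rm fix}\le\mathcal R_T^{\rm ad}$ for the two kinds of corruption. The time-varying corruption of Agrawal et al. lies between them. The relevant scale is the largest gap that corruption can hide:
$$D:=\sup\{m(\mu)-m(\nu):\ \mu,\nu\in\mathcal L,\ \mathrm{TV}(\mu,\nu)\le\bar\varepsilon\},\qquad \bar\varepsilon:=\frac{\varepsilon}{1-\varepsilon}.$$
We assume $0<D<\infty$, and call $\mathcal R_T-(1-1/K)DT$ the *learning cost*.

**Notation.** We write $P(g)=\int g\,dP$. For $v\in\mathbb R^K$, set $\langle v\rangle=\frac1K\sum_av_a$ and $\operatorname{Var}(v)=\langle v^2\rangle-\langle v\rangle^2$. Vectors $\ell\mathbf 1$ are called *flat*. The letters $c,C$ denote positive absolute constants that may change from line to line.

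### 1.1 Contributions

We address two questions.

- *What is the smallest worst-case regret under corruption, for a general family of rewards?*
- *How much of that regret is due to having to learn?*

1. *The exact value.* For the families in Lemma 1, $\mathcal R^{\rm fix}_T=(1-1/K)DT$ whenever $T\ge CK^2\varepsilon^{-2}\log^{14}(K/\varepsilon)$ (Theorem 2). The threshold does not depend on the family. Beyond it, being told the law of every arm's observations in advance would not reduce the minimax regret.

2. *The learning cost at shorter horizons.* For bounded rewards and $T\le cK^2/\varepsilon^2$, the learning cost is $\min\{T,\sqrt{KT},K/\varepsilon\}$ up to logarithmic factors (Corollary 1).

3. *Adaptive corruption and Gaussian rewards.* The exact value is unchanged under adaptive corruption once $T\ge\mathrm{poly}(K/\varepsilon)$. For Gaussian rewards with bounded means, $\mathcal R^{\rm ad}_T=(1-1/K)\Delta_{\min}T+O(1)$ (Theorem 3).

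4. *A conflict with instance optimality.* An algorithm with sublinear regret on all Gaussian instances with gaps above $\Delta_{\min}$ misses the minimax regret by a factor of at least $K/(K-1)$, asymptotically (Proposition 1).

### 1.2 Related work

**Minimax regret without corruption.** The order is $\sqrt{KT}$ (Auer et al., 2002; Audibert and Bubeck, 2009). Leading constants are available in special cases, such as the symmetric two-armed Bernoulli problem (Kobzar and Kohn, 2022).

**Bandits with stochastic corruption.** Basu et al. (2022) and Agrawal et al. (2024) study instance-dependent regret, and Altschuler et al. (2019) study best-arm identification. Worst-case bounds appear in Kapoor et al. (2019), Niss and Tewari (2020), Chen et al. (2021) and Wu et al. (2023). These identify the linear term at best up to constant factors, and add a term of order at least $\sqrt T$. Corruption with a total budget is a different model; see Lykouris et al. (2018) and Jin and Zhou (2027).

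**Robust estimation.** The quantity $D$ is the modulus of Chen, Gao and Ren (2018), and Theorem 1(a) is the usual indistinguishability argument. Lemma 1 adapts the principle that affine estimators are near-optimal over convex models (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009).

**Treatment choice under partial identification.** This is the closest precedent for our main result. Minimax regret rules randomise when the best treatment is not identified (Manski, 2007). For a single choice between two treatments, the minimax value can stop decreasing at a finite level of precision (Stoye, 2012; Yata, 2021; Montiel Olea et al., 2023). The data are free in those problems. Here there are $K$ arms and every observation counts towards the regret.

**Sampling tools.** Our acceptance step follows the exponential Bernoulli race of Dughmi et al. (2017). Examining random subsets of arms at several resolutions is a device from pure exploration (Katz-Samuels and Jamieson, 2020).

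## 2 Lower bounds and the indistinguishable gap

### 2.1 Minimax lower bounds

**Theorem 1 (Lower bounds).**

(a) *For every $\mathcal L$ and $T$, $\ \mathcal R_T^{\rm fix}\ge(1-1/K)DT$.*

(b) *Let $\mathcal L$ consist of all distributions on $[0,1]$. If $\varepsilon\le\frac14$ and $T\le K^2/(1024\varepsilon^2)$, then*
$$\mathcal R_T^{\rm fix}\ge(1-1/K)DT+c\min\{T,\sqrt{KT},K/\varepsilon\}.$$

The results of this section are proved in Appendix A.

### 2.2 Scores and reduction to Bernoulli arms

**Definition 1 (Score).** A measurable $g:\mathbb R\to[0,1]$ is a *score* for $\mathcal L$ if, for all $\mu,\nu\in\mathcal L$ and all $H,H'$,
$$(\mu\odot H)(g)-(\nu\odot H')(g)\ \ge\ \varepsilon\Big(\frac{m(\mu)-m(\nu)}D-1\Big).\tag{1}$$

Thus the mean of a score ranks two arms correctly as soon as their gap exceeds $D$.

**Lemma 1 (Existence of scores).** *Each of the following families has a score:*

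(a) *all distributions on $[0,1]$, for which $D=\bar\varepsilon$;*

(b) *all distributions with $\mathbb E|X|^p\le1$, where $p>1$, for which $D=2\bar\varepsilon^{\,1-1/p}$;*

(c) *every convex family dominated by a $\sigma$-finite measure.*

In (b), the score is a rescaled truncation at $\pm(1-1/p)\bar\varepsilon^{-1/p}$. Truncation bias accounts for a share $1/p$ of $D$, and outliers account for the rest. By Theorem 2, this trade-off between asymmetry and robustness is exactly optimal.

Given a score, replace each observation $X$ by a Bernoulli bit with mean $\frac14+\frac12g(X)$. Put
$$d=\varepsilon/2,\qquad \sigma=d/K .$$
Under fixed corruption, the bits of arm $a$ are i.i.d. with some mean $v_a\in[\frac14,\frac34]$. If $*$ is an optimal arm, (1) gives $\Delta_b\le\frac Dd(v_*-v_b+d)$. Summing over $b\ne*$ yields
$$\sum_b\Delta_b\,\mathbb EN_b\le\Big(1-\frac1K\Big)DT+\frac Dd\,F_*(v),\tag{2}$$
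where
$$F_a(v):=\sum_b(v_a-v_b)\,\mathbb E_vN_b-d\Big(\mathbb E_vN_a-\frac TK\Big).$$
So it suffices to find a policy for uncorrupted Bernoulli arms with $F_a(v)\le0$ for every arm $a$ and every $v\in[\frac14,\frac34]^K$.

### 2.3 The case of Gaussian rewards

A *regular location family* consists of the translates of an even, positive, $C^1$ density that is non-increasing on $[0,\infty)$ and has a finite mean. If its distribution function is $\Psi$, two translates at distance $\Delta$ have total variation $2\Psi(\Delta/2)-1$. Hence $D=2\Psi^{-1}\big(\frac1{2(1-\varepsilon)}\big)$, which is $\Delta_{\min}$ for unit-variance Gaussians.

**Proposition 1.** *In a regular location family, suppose that an algorithm has regret $o(T)$ under fixed corruption whenever all suboptimal gaps exceed $D$. Then for every $\eta\in(0,D)$ it has regret $(D-\eta)T-o(T)$ on some instance with means in $[0,D]$.*

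## 3 SCOUT: Algorithm and analysis

### 3.1 Algorithm design: Sampling from a Gibbs distribution

If $v$ were known, we could draw arms from $p_a\propto e^{v_a/\sigma}$. The inequality $x\le e^x-1$ gives $(v_a-v_b)p_b\le\sigma(p_a-p_b)$, and summing over $b$ gives $F_a(v)\le0$.

Estimating all $K$ means to accuracy $\sigma$ would take order $K^3/\varepsilon^2$ rounds. SCOUT measures only polylogarithmically many random arms this accurately, and chooses among them by rejection sampling. A larger number of *scouts*, measured more coarsely, look for rare arms that are much better than the rest.

Let $L=\lceil200\log T\rceil$ and $r_j=2^{-j}$, and let $J$ be the least integer with $r_J\le\sigma/20$. Set
$$M_j=L^62^{J-j},\qquad n=\lceil4L/\sigma^2\rceil,\qquad T_0=\sum_{j=0}^J(M_j+L^4)L4^j+4nL^4,$$
$$T_1=T-T_0-2,\qquad u=\frac{\sigma T_1}{T-\sigma/2}.$$
The temperature $u$ is slightly below $\sigma$, to make up for the $T_0$ rounds of exploration.

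**Algorithm 1 (SCOUT).**

1. *Tickets.* Create $M_0$ scouts and $L^4$ entrants, together called tickets. Each carries an independent uniformly random arm.
2. *Phases $j=0,\dots,J$.* Schedule $L4^j$ pulls for each entrant and each of the first $M_j$ scouts. Let $V_{ij}$ be the mean of ticket $i$'s bits in phase $j$.
   - Let $W_j$ be the largest value of $V_{ik}-2r_k$ recorded by a scout in a phase $k\le j$. That scout is the *leader*, with ties broken by ticket index.
   - Retire ticket $i$ if $V_{ij}+r_j<W_j-L\sigma$. Its later scheduled pulls go to the current leader's arm and are not recorded.
3. *Reference.* Put $W=W_J$. The reference arm $o$ is the arm of scout 1 if that scout is not retired and $V_{1J}\ge W-3\sigma$. Otherwise it is the leader's arm.
4. *Trials.* For each entrant, schedule $2n$ pulls of its arm and $2n$ pulls of $o$, with bits $Z_k$ and $Z_k'$. Draw $\xi_k\in\{-1,1\}$ with mean $Z_k-Z_k'$, and draw $N\sim\mathrm{Poisson}(n)$. Reject the entrant if it is retired or $N>2n$. Otherwise accept it with probability
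$$\min\{1,\hat w/L^2\},\qquad \hat w=\prod_{k\le N}\Big(1+\frac{\xi_k}{nu}\Big).$$
5. *Commitment.* Let $\hat a$ be the arm of the first accepted entrant, or $o$ if there is none. Pull $\hat a$ for $T_1$ rounds.
6. *Closing.* Pull a uniformly random arm and observe its bit $Z$. In the last round, pull it again with probability $\frac12+h(S)(Z-\frac12)$. Otherwise pull a fresh uniformly random arm.

Here $S$ is the sum of the first $T_0$ bits. The function $h$, which is very close to $\frac12$, is constructed in Lemma 2.

### 3.2 Theoretical results: Exact regret and the learning cost

**Theorem 2 (Exact minimax regret).** *Let $\mathcal L$ have a score.*

(a) *If $T\ge CK^2\varepsilon^{-2}\log^{14}(K/\varepsilon)$, then*
$$\mathcal R_T^{\rm fix}=\Big(1-\frac1K\Big)DT,$$
*and SCOUT attains this value.*

(b) *For every $T$,*
$$\mathcal R_T^{\rm fix}\le\Big(1-\frac1K\Big)DT+C\,\frac D\varepsilon\,\min\{T,\sqrt{KT},K/\varepsilon\}\log^{14}(K/\varepsilon).$$

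Combining this with Theorem 1(b) gives the following.

**Corollary 1 (The learning cost).** *For rewards in $[0,1]$, fixed corruption and $\varepsilon\le\frac14$, the learning cost is $\min\{T,\sqrt{KT},K/\varepsilon\}$, up to factors polylogarithmic in $K/\varepsilon$, for $T\le K^2/(1024\varepsilon^2)$. The horizon after which it is always zero is $\widetilde\Theta(K^2/\varepsilon^2)$.*

**Theorem 3 (Adaptive corruption).**

(a) *If $\mathcal L$ has a score and $T\ge CK^7\varepsilon^{-3}\log(K/\varepsilon)$, then $\mathcal R^{\rm ad}_T=(1-1/K)DT$.*

(b) *For a regular location family with means restricted to $[0,B]$, where $B\ge D$,*
$$\mathcal R^{\rm ad}_T=(1-1/K)DT+O(1).$$
*The remainder is non-negative, and is bounded in terms of $K$, $\varepsilon$, $B$ and the density.*

**Challenges in the analysis.** A symmetric policy has $F_a=0$ at every flat vector. To obtain $F_a\le0$, the gradient of $F_a$ must vanish exactly at all of them. A policy that responds too weakly to the data fails when the gap is slightly above $D$. One that responds too strongly fails when the gap is slightly below $D$. Concentration bounds alone cannot give such an identity.

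Appendix B shows that the two closing rounds can cancel a sufficiently small error in the gradient, at all flat vectors simultaneously. Appendix C shows that SCOUT's error is that small. The main point there is that the slack in the Gibbs inequality and the net cost of exploration are controlled by the same measure of distance from flatness. Appendix D proves Theorem 3 with a different policy.

## 4 Illustration

The table evaluates the formulas for three families.

| Rewards | $\mathcal R_T/T$ | $K=2,\ \varepsilon=0.1$ |
|---|---|---|
| Supported on $[0,1]$ | $(1-\frac1K)\frac{\varepsilon}{1-\varepsilon}$ for large $T$ | $1/18$ |
| $\mathbb EX^2\le1$ | $2(1-\frac1K)\sqrt{\frac{\varepsilon}{1-\varepsilon}}$ for large $T$ | $1/3$ |
| Unit-variance Gaussian | $(1-\frac1K)\Delta_{\min}+O(1/T)$ | $\approx0.140$ |

## 5 Discussion and open questions

We determined the minimax regret of corrupted bandits exactly, for a broad class of non-parametric families. Beyond a horizon of order $K^2/\varepsilon^2$, up to logarithms, all of the worst-case regret under fixed corruption comes from non-identifiability.

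We have not optimised constants or logarithms, and SCOUT as tuned here is not a practical algorithm. We do not know the smallest threshold under adaptive corruption, or whether the Gaussian remainder is eventually zero. Our algorithms use $T$, and we do not know whether one algorithm can be exactly minimax at all large horizons. Instance-dependent constants are a separate question, and by Proposition 1 they call for different algorithms.

## Appendix A. Proofs for Section 2: Lower bounds and scores

### A.1 Proof of Theorem 1

(a) If $\mathrm{TV}(\mu,\nu)\le\bar\varepsilon$, the measure $(1-\varepsilon)(\mu\vee\nu)$ has mass at most one. So some probability measure $P$ is a corruption of both $\mu$ and $\nu$. Give $\mu$ to a uniformly random arm and $\nu$ to the others, and corrupt every arm to $P$. The pulls are independent of the position of $\mu$. When $m(\mu)>m(\nu)$, the average regret is therefore $(1-1/K)(m(\mu)-m(\nu))T$. Take the supremum over $\mu,\nu$.

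(b) Let $x=\frac1{64}\min\{1,\sqrt{K/T},K/(\varepsilon T)\}$. In instance $a$, arm $a$ is Bernoulli with mean $(\frac12+x)/(1-\varepsilon)$ and has outliers at $0$. The other arms are Bernoulli with mean $(\frac12-\varepsilon)/(1-\varepsilon)$ and have outliers at $1$. The observed means are $\frac12+x$ and $\frac12$.

Let $\mathbb P_0$ be the law of the interaction when all observed means are $\frac12$. Then $\mathrm{KL}(\mathbb P_0,\mathbb P_a)\le4x^2\mathbb E_0N_a$. The triangle inequality in $L^2$ and the bound $\int(\sqrt{d\mathbb P_0}-\sqrt{d\mathbb P_a})^2\le\mathrm{KL}(\mathbb P_0,\mathbb P_a)$ give
$$\sqrt{\mathbb E_aN_a}\le(1+2x\sqrt T)\sqrt{\mathbb E_0N_a}.$$
Hence $\bar N=\frac1K\sum_a\mathbb E_aN_a$ satisfies $\bar N-T/K\le\frac{4T}K(x\sqrt T+x^2T)$. By the choice of $x$ and the bound on $T$, we get $T-\bar N\ge\frac38T$ and $\varepsilon(\bar N-T/K)\le\frac3{16}xT$. The average regret exceeds $(1-1/K)DT$ by
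$$\frac{x(T-\bar N)-\varepsilon(\bar N-T/K)}{1-\varepsilon}\ge\frac3{16}xT.\qquad\square$$

### A.2 Proof of Lemma 1

Write $\Delta=m(\mu)-m(\nu)$.

(a) We have $\Delta\le\mathrm{TV}(\mu,\nu)$, with equality for ordered Bernoulli laws, so $D=\bar\varepsilon$. Let $g$ be the projection onto $[0,1]$. The left side of (1) is at least $(1-\varepsilon)\Delta-\varepsilon$, as required.

(b) Let $M=\bar\varepsilon^{-1/p}$. The pair $(1-\bar\varepsilon)\delta_0+\bar\varepsilon\delta_{\pm M}$ shows that $D\ge2\bar\varepsilon M$. Hölder's inequality, applied to the positive and negative parts of $\mu-\nu$, gives the reverse bound.

Let $f$ be truncation at $\pm\tau$, where $\tau=(1-1/p)M$. Comparing $|x|^p$ with its tangent at $M$ gives $(|x|-\tau)_+\le|x|^p/(pM^{p-1})$. Therefore $|m(\mu)-\mu(f)|\le D/(2p)$. For $g=\bar\varepsilon(f+\tau)/D\in[0,1]$, the left side of (1) is at least
$$\frac\varepsilon D\Big(\Delta-\frac Dp-2\bar\varepsilon\tau\Big)=\frac\varepsilon D(\Delta-D).$$

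(c) We first show that
$$\mathrm{TV}(\mu\odot H,\nu\odot H')\ge\varepsilon(\Delta/D-1).\tag{3}$$
This is trivial if $\Delta\le D$. Otherwise $t=\mathrm{TV}(\mu,\nu)$ exceeds $\bar\varepsilon$. The mixture $\nu+\frac{\bar\varepsilon}t(\mu-\nu)$ lies in $\mathcal L$ and is at distance $\bar\varepsilon$ from $\nu$, so $\bar\varepsilon\Delta/t\le D$. The left side of (3) is at least $(1-\varepsilon)t-\varepsilon$, which proves (3).

Let $\lambda$ dominate $\mathcal L$, and restrict for now to $H,H'\ll\lambda$. The difference of the two sides of (1) is affine in $(\mu,\nu,H,H')$, which ranges over a convex set. It is affine and weak\*-continuous in $g$, which ranges over the weak\*-compact convex set $\{g\in L^\infty(\lambda):0\le g\le1\}$. Under these conditions $\max_g\inf=\inf\max_g$ (Fan, 1953), and the latter is non-negative by (3).

Choose a version of a maximiser with all its values between its essential infimum and essential supremum. The infimum and supremum of $H(g)$ are then unchanged if we drop the restriction $H\ll\lambda$. So (1) holds for all $H,H'$. $\square$

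### A.3 Proof of Proposition 1

Let $P$ be a common corruption of the translates with means $0$ and $D$. Let arm 1 produce observations from $P$ shifted by $\eta$, and the other arms from $P$. These observations are consistent with means $(D+\eta,0,\dots,0)$, so $\mathbb EN_1=T-o(T)$. They are also consistent with means $(\eta,D,\dots,D)$, where the regret is $(D-\eta)\mathbb EN_1$. $\square$

## Appendix B. The closing rounds: From approximate to exact optimality

Consider a policy for rounds $1,\dots,T-2$ that uses only the first $T_0$ bits $z\in\{0,1\}^{T_0}$ and a random seed. Assume it is *symmetric*, meaning that permuting $v$ permutes the expected pull counts. We append the closing rounds of Algorithm 1.

In the last round, arm $a$ is pulled with probability $(1+\bar h(v_a-\langle v\rangle))/K$, where $\bar h=\mathbb E_vh(S)$. The two rounds therefore contribute to $F_a(v)$ the amount
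$$(2-\sigma\bar h)(v_a-\langle v\rangle)-\bar h\operatorname{Var}(v).\tag{4}$$

Let $\mathsf N(z)$ be the number of pulls of arm 1 before the closing rounds, or its conditional expectation given the history of the first $T_0$ rounds. Define
$$\psi=\sum_{t\le T_0}\mathbb 1\{A_t=1\}\big(\mathsf N(z^{t\to1})-\mathsf N(z^{t\to0})\big),$$
where $z^{t\to b}$ is $z$ with bit $t$ set to $b$. At $v=\ell\mathbf 1$ the bits are i.i.d. Bernoulli$(\ell)$ and independent of the seed. Write $\mathbb E_\ell$ for expectation under this law. The product rule shows that $\partial_{v_1}\mathbb E_v\mathsf N=\mathbb E_\ell\psi$ there.

**Lemma 2.** *Let $T\ge\max\{C,1/\sigma\}$, and suppose that:*

(i) *with $h\equiv\frac12$, we have $F_a(v)\le T^{-90}-\frac12\operatorname{Var}(v)$ for all $a$ and all $v\in[0,1]^K$;*

(ii) *some function $\psi^\circ$ of the seed and the bits has $\mathbb E_\ell\psi^\circ$ constant on $(0,1)$, $\ |\psi-\psi^\circ|\le T^4$, and $\mathbb P_\ell(\psi\ne\psi^\circ)\le T^{-97}$ for all $\ell\in[0,1]$.*

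*Then some $h$ with $|h-\frac12|\le T^{-40}$ gives, for all $a$ and all $v\in[\frac14,\frac34]^K$,*
$$F_a(v)\le\min\{0,\ 3T^{-40}-\tfrac12\operatorname{Var}(v)\}.$$

*Proof.* **Smoothness.** The probability of a history depends on $v$ through $T$ factors of the form $v_b$ or $1-v_b$. Along a direction $e$ with $\|e\|_\infty\le1$, the $k$th derivative of the law of the history thus has total variation norm at most $(2T)^k$. The integrand defining $F_a$ is affine in $v$, and it and its derivative are bounded by $2T$. Hence $|F_a''|\le T^4$ and $|F_a'''|\le T^5$, for any $h$.

**Cancelling the gradient.** Let $\gamma(k)=\mathbb E_\ell[\psi-\psi^\circ\mid S=k]$, which does not depend on $\ell$. When $\ell=k/T_0$, the value $k$ is a mode of $S$ and so has probability at least $1/(T_0+1)$. By (ii), $|\gamma(k)|\le T^{-92}$.

With $h\equiv\frac12$, there is a constant $e_0$ such that
$$\partial_{v_1}F_1(\ell\mathbf 1)=d\,\big(e_0-\mathbb E_\ell\gamma(S)\big)\quad\text{for all }\ell\in(0,1).$$
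By symmetry, $F_1(\ell\mathbf 1)=0$. Apply (i) after changing the first coordinate of $\frac12\mathbf 1$ by $\pm T^{-47}$. Taylor's theorem gives $|\partial_{v_1}F_1(\frac12\mathbf 1)|\le2T^{-43}$, and hence $|e_0|\le3T^{-42}$. Now set
$$h(k)=\frac12+\frac{K^2}{K-1}\big(e_0-\gamma(k)\big).$$
Then $|h-\frac12|\le T^{-40}$, and by (4) the new policy has $\partial_{v_1}F_1(\ell\mathbf 1)=0$. The other partial derivatives of $F_1$ are equal by symmetry, and all $K$ of them sum to zero. So every $F_a$ has zero gradient at flat vectors. Also, by (4) and (i),
$$F_a(v)\le3T^{-40}-\tfrac12\operatorname{Var}(v)\quad\text{on }[0,1]^K.\tag{5}$$

**Removing the remainder.** Write $v=\ell\mathbf 1+te$, with $\ell\in[\frac14,\frac34]$, $\langle e\rangle=0$, $\|e\|_\infty=1$ and $t\ge0$. Then $\operatorname{Var}(v)\ge t^2/T$. Along this ray, $|F_a-\beta t^2|\le T^5t^3$ for some $\beta$.

Applying (5) at $t_0=T^{-6}/8$ gives $\beta\le-1/(4T)$. Therefore $F_a\le-t^2/(8T)$ for $t\le t_0$. For $t\ge t_0$, the right side of (5) is negative. $\square$

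## Appendix C. Proof of Theorem 2: Analysis of SCOUT

In C.1–C.5 we assume $T\ge CL^{14}/\sigma^2$, which follows from the hypothesis of part (a). Then $L$ exceeds any absolute constant we need, $T_0\le CL^7/\sigma^2$, and $u\in[\sigma/2,\sigma]$.

Take $h\equiv\frac12$. Fix any $v\in[0,1]^K$ and any arm $*$, and put $s=v_*$. All exceptional probabilities below are at most $T^3e^{-L}$, and they multiply quantities bounded by $T^{10}$. We call the resulting terms *negligible* and omit them. Their total effect on $F_*$ is below $T^{-90}$.

### C.1 The exploration phases

Draw in advance all scheduled block means $V_{ij}$, including those that retirement prevents us from seeing. Let $a_i$ be the arm of ticket $i$. For a scout, let $r(i)$ be the value of $r_j$ in its last scheduled phase.

By Hoeffding's inequality, the table is *accurate*, meaning that $|V_{ij}-v_{a_i}|\le r_j$ throughout, except with negligible probability. In that case
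$$v_{a_i}-3r_j\le V_{ij}-2r_j\le v_{a_i}-r_j.\tag{6}$$
A ticket retired after phase $j$ has $v_{a_i}<W_j-L\sigma$. Its later entries could not have raised the maximum. So $W_j$ and the leader are those of the full table of scouts.

By (6), $W\le W_j+3r_j$. After phase $j$, the leader has mean at least $W_j$, and each unretired ticket of that phase has mean at least $W_j-2r_j-L\sigma$. Also $v_o\ge W-4\sigma$. Counting the trials as part of phase $J$, every round $t$ of phase $j$ therefore satisfies
$$W-v_{A_t}\le B_t:=10r_j+L\sigma.\tag{7}$$
Phase $j$ has at most $CL^7/(\sigma r_j)$ rounds and $J+1\le L$, so
$$\sum_{t\le T_0}B_t\le CL^8/\sigma.\tag{8}$$

With probability at least $1-e^{-L}$, one of the $L^6$ scouts of phase $J$ carries one of the best $\lceil KL^{-5}\rceil$ arms. Then, by (6),
$$\text{at most a fraction }L^{-5}\text{ of the arms have }v_a>W+\sigma.\tag{9}$$
Let $\mathcal G$ be the event that the scouts' table is accurate and (9) holds.

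Finally, the definition of $M_j$ gives
$$10L^6t/\sigma\ \le\ \#\{i:r(i)\le t\}\ \le\ 40L^6t/\sigma.\tag{10}$$
The lower bound holds for $r_J\le t\le1$, and the upper bound holds for all $t\ge0$.

### C.2 The slack in rejection sampling

Condition on the scouts' arms and table, within $\mathcal G$. The entrants are then i.i.d. Put $x_a=(v_a-v_o)/u$, and call arm $a$ *capped* if $x_a>2\log L-2$. Up to a negligible error, an entrant carrying $a$ is accepted with probability $w_a$, where
$$w_a=e^{x_a}/L^2\ \text{ if $a$ is not capped},\qquad w_a\in[e^{-2},1]\ \text{ if $a$ is capped}.$$

To see this, let $\eta=1/(nu)$, so that $L\eta\le1$ and $n\eta^2\le1/L$. Without truncating $N$, the Poisson generating function gives $\mathbb E\hat w=e^{x_a}$ and
$$\mathbb E\hat w^L\le\exp\big(n(\mathbb Ee^{L\eta\xi}-1)\big)\le e^{Lx_a+nL^2\eta^2}\le e^{L(x_a+1)}.$$
For an uncapped arm, $\mathbb E(\hat w/L^2-1)_+\le\mathbb E(\hat w/L^2)^L\le e^{-L}$. The claim for capped arms follows because $\mathbb E\min\{1,\hat w/L^2\}$ increases with $x_a$. The event $N>2n$ has probability at most $e^{-n/3}$. On an accurate table, retirement affects only arms with $x_a\le4-L$, whose acceptance probability is negligible anyway.

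Define
$$\lambda=\sum_{k=0}^{L^4-1}(1-\langle w\rangle)^k,\qquad \rho_a=\lambda w_a,\qquad q=\langle\rho\rangle=1-(1-\langle w\rangle)^{L^4}.$$
The probability that some entrant is accepted and the first one carries $a$ is $\rho_a/K$. Put $\alpha=\log(\lambda/L^2)$ and $z_a=x_a+\alpha$, so that $\rho_a=e^{z_a}$ for uncapped arms.

By (9), all but a fraction $L^{-5}$ of the arms have $x_a\le10$. Thus $\langle w\rangle\le(e^{10}+1)/L^2$. Since $\lambda$ decreases in $\langle w\rangle$, we get $\alpha\ge-11$. Capped arms therefore have $z_a\ge2$ and $\rho_a\ge1$.

Our measure of distance from flatness is the deterministic number
$$\theta=\min\Big\{1,\Big\langle\phi\Big(\frac{v-s}u\Big)\Big\rangle\Big\},\qquad \phi(t)=\min\{1,t^2\}+(t-1)_+ .$$
Let $G=(s-W)/u$ if $\mathcal G$ holds and $s-W\ge2L\sigma$, and let $G=0$ otherwise. On $\mathcal G$ we have $(s-W)/u\le G+4L$. We claim that
$$\rho_*-1-x_*+\langle\rho x\rangle\ \ge\ c\theta-G.\tag{11}$$
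The left side equals
$$(\rho_*-1-z_*)+\langle\rho z-\rho+1\rangle+(1-q)(\alpha-1).$$

*Third term.* It is non-negative if $\alpha\ge1$. Otherwise $L^4(1-q)\le\lambda<eL^2$. This gives $q\ge\frac12$ and $\langle w\rangle=q/\lambda\ge1/(2eL^2)$. Then $1-q\le e^{-L}$, and the term is negligible.

*Second term.* It is at least $c\langle\phi(z)\rangle$. For uncapped arms, use $te^t-e^t+1\ge c\phi(t)$. For capped arms, use $\rho_a(z_a-1)+1\ge z_a=\phi(z_a)$.

*First term.* If $*$ is capped, then $x_*\le(s-W)/u+8$ shows that this term is at least
$$e^{\alpha-2}L^2-\alpha-9-4L-G\ge1-G,$$
which proves (11). If $*$ is not capped, the term is at least $c\min\{1,z_*^2\}$. This proves (11) when $|z_*|>1$. When $|z_*|\le1$, we have $\phi(z_a-z_*)\le C(\phi(z_a)+z_*^2)$, because $\phi$ is 2-Lipschitz and $\phi(t)\le t^2$. Since $z_a-z_*=(v_a-s)/u$, (11) follows in this case too.

### C.3 Rare good arms are found by scouts

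We show that
$$K\,\mathbb P(o=*,\ \text{no entrant is accepted})\ge\mathbb EG.\tag{12}$$
Let $E_i$ be the event that scout $i$ carries $*$, it is the final leader, $o=*$, and no entrant is accepted. These events are disjoint, so the left side of (12) is at least $\sum_i\mathbb P(E_i\mid a_i=*)$.

To generate the conditional law, start from an unconditioned table with level $W$. Replace scout $i$'s arm by $*$ and redraw its entries. Suppose that the original table has $G>0$, that $r(i)\le(s-W)/6$, and that the new entries are accurate.

By (6), scout $i$ now records a value of at least $s-3r(i)\ge W+L\sigma$, so it is the leader. If $i\ne1$, then $V_{1J}\le W+2r_J$, so scout 1 fails the test in step 3 at the new level. Thus $o=*$ whether or not $i=1$.

By (9), all but a fraction $L^{-5}$ of the arms have $v_a\le s-L\sigma$. An entrant is therefore accepted with probability at most $L^{-5}+e^{-L}$, and none is accepted with probability at least $\frac12$. By (10), at least $\frac56L^6G$ scouts satisfy $r(i)\le(s-W)/6$. This proves (12).

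Put $\varrho=K\,\mathbb P(\hat a=*)$. Given the scouts, the expectation of $(s-v_{\hat a})/u$ is $x_*-\langle\rho x\rangle$. So (11) and (12) give
$$\mathcal S:=\varrho-1-\frac{\mathbb E(s-v_{\hat a})}u\ge c\theta,\qquad \varrho\ge\frac{\mathbb E(s-W)}u-4L.\tag{13}$$

### C.4 The net cost of exploration

The first $T_0$ rounds contribute to $F_*(v)$ the amount
$$F^0=\sum_{t\le T_0}\big[\mathbb E(s-v_{A_t})+\sigma-d\,\mathbb P(A_t=*)\big].$$
The commitment contributes $T_1\mathbb E(s-v_{\hat a})-\sigma T_1(\varrho-1)$. Let $T_0'=T_0+2-\sigma/2$, so that $\sigma T_1=u(T_1+T_0')$. With (4), we obtain the identity
$$F_*(v)=\Xi-uT_1\mathcal S-\tfrac12\operatorname{Var}(v),\tag{14}$$
where
$$\Xi=F^0+(2-\sigma/2)(s-\langle v\rangle)-uT_0'(\varrho-1).$$
We claim that
$$\Xi\le CL^{14}\theta/\sigma.\tag{15}$$

**Case $\theta>\frac12$.** By (7) and (13), $F^0\le uT_0(\varrho+4L)+\sum_tB_t+\sigma T_0$. Then (8) gives $\Xi\le CL^8/\sigma$.

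**Case $\theta\le\frac12$.** Call an arm *regular* if $|v_a-s|\le u$. At most a fraction $\theta$ of the arms are irregular. By (9), $W\ge s-2\sigma$. By (6), (10) and a union bound,
$$\mathbb P(W>s+\sigma)\le\sum_i\mathbb P\big(r(i)<v_{a_i}-s-\sigma\big)\le\frac{40L^6}\sigma\big\langle(v-s-\sigma)_+\big\rangle\le40L^6\theta.$$
The same bound holds conditionally on a given ticket carrying $*$.

Each exploration round is scheduled for a fixed ticket, if we regard the pulls of $o$ as scheduled for scout 1. When that ticket's arm is regular and $W\le s+\sigma$, it is the arm actually pulled. Indeed, the ticket is not retired, and a regular scout 1 passes the test in step 3. This condition fails with probability at most $41L^6\theta$. When it fails, we still have $s-v_{A_t}\le2\sigma+B_t$.

Let $\chi_a$ be $(s-v_a)/u$ truncated to $[-1,1]$. Since each ticket's arm is uniform,
$$\mathbb E(s-v_{A_t})\le u\langle\chi\rangle+41L^6\theta\,(3\sigma+B_t),\qquad \sigma-d\,\mathbb P(A_t=*)\le40L^6\theta\sigma.$$
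Also $s-\langle v\rangle\le u\langle\chi\rangle+\theta$. By (8),
$$\Xi\le uT_0'\big(\langle\chi\rangle+1-\varrho\big)+CL^{14}\theta/\sigma.\tag{16}$$

It remains to bound $\varrho$ from below. Suppose that scout 1 is regular and $W\le s+\sigma$. Then $|x_*|\le1$. Regular arms have $w_a/w_*=e^{-\chi_a}$, and the others have $w_a/w_*\le eL^2$. Since $e^{-\chi_a}\le1-\chi_a+\chi_a^2$ and $\langle\chi^2\rangle\le\theta$,
$$\langle w\rangle/w_*\le1-\langle\chi\rangle+4L^2\theta.$$
Moreover $\langle w\rangle\ge1/(2e^2L^2)$, so $1-q$ is negligible. Using $1/t\ge2-t$, we get
$$\rho_*=qw_*/\langle w\rangle\ge1+\langle\chi\rangle-4L^2\theta.$$
Taking expectations gives $\varrho\ge1+\langle\chi\rangle-CL^6\theta$. With (16), this proves (15).

### C.5 Proof of part (a)

By (13)–(15),
$$F_*(v)\le\theta\big(CL^{14}/\sigma-c\sigma T\big)-\tfrac12\operatorname{Var}(v)+T^{-90}.$$
The first term is non-positive, so hypothesis (i) of Lemma 2 holds.

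For (ii), let $\psi^\circ$ correspond to the policy that never retires a ticket and always takes scout 1's arm as reference. Its exploration schedule ignores the data. Its choice of $\hat a$ uses the data only through the $\xi_k$, whose laws depend only on differences of means. Its expected pull counts are therefore unchanged when a constant is added to $v$, and so $\mathbb E_\ell\psi^\circ$ is constant.

Under $\mathbb P_\ell$, every block mean in phase $j$ is within $r_j/2$ of $\ell$, for all $j$, except with probability $2Te^{-L/2}\le T^{-97}$. After any single bit is changed, the means are still within $r_j$ of $\ell$. In that case the two policies agree, so $\psi=\psi^\circ$. Finally, $|\psi-\psi^\circ|\le2T^2$.

Lemma 2, (2) and Theorem 1(a) now give the result. $\square$

### C.6 Proof of part (b)

Every policy has $F_*\le2T$. The policy MOSS has regret at most $C\sqrt{KT}$ on Bernoulli arms (Audibert and Bubeck, 2009), so it has $F_*\le C\sqrt{KT}+\sigma T$. These two bounds cover $T\le K/\varepsilon^2$. Given C.5, it remains to obtain $F_*\le CL^{14}/\sigma$ when $T\le CL^{14}/\sigma^2$. In that range $L\le C\log(K/\varepsilon)$.

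Run step 2 with scouts only, up to the last phase $J'\le J$ that ends by time $T/2$. Then commit to the leader. If even phase 0 does not fit, then $T\le CL^7/\sigma$ and the bound $2T$ suffices. Otherwise, maximality of $J'$ gives $Tr_{J'}\le CL^7/\sigma+\sigma T$.

Put $W=W_{J'}$. The bounds (7) and (8) still hold, and so does the lower bound in (10) for $r_{J'}\le t\le1$. The replacement argument of C.3, now without entrants, gives
$$K\,\mathbb P(\text{the leader carries }*)\ge\frac2\sigma\,\mathbb E(s-W-6r_{J'})_+.$$
The leader has mean at least $W$ and is pulled for at least $T/2$ rounds. Therefore
$$F_*\le T\,\mathbb E(s-W)+\sum_tB_t+\sigma T-T\,\mathbb E(s-W-6r_{J'})_+\le CL^{14}/\sigma.$$
Now apply (2). $\square$

## Appendix D. Proof of Theorem 3: Adaptive corruption

### D.1 A monotone decision rule

For $V\in\mathbb R^K$ and $\tau>0$, let $\pi(V)$ be the Euclidean projection of $V/\tau$ onto the probability simplex. Thus $\pi_a=(V_a-\lambda)_+/\tau$, where $\lambda$ makes the coordinates sum to one. Each $\pi_a$ is non-decreasing in $V_a$ and non-increasing in the other coordinates.

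**Lemma 3.** *Let $d>0$, $\sigma=d/K$, $\kappa=10^{-5}\sigma/K$ and $\tau\in[d-\kappa,d]$. Let $y\in\mathbb R^K$ have $y_*=0$, and put*
$$f(p)=\sum_bp_by_b-d(p_*-1/K).$$
*Suppose that $|V^\circ_*-V^\circ_b-y_b|\le\kappa$ for all $b$, that $V_*\ge V_*^\circ$, and that $V_b\le V_b^\circ$ for $b\ne*$.*

(a) *If $\|y\|_\infty\le\sigma/8$, then $\pi(V^\circ)=\frac1K+\frac{V^\circ-\langle V^\circ\rangle}\tau$ and $f(\pi(V))\le f(\pi(V^\circ))$.*

(b) *Otherwise $f(\pi(V))\le-10\kappa$.*

*Proof.* (a) The coordinates of $V^\circ$ differ by less than $\tau/K$. This gives the formula and shows that $\pi_*(V^\circ)>0$. Up to a constant, $f(p)=\sum_{b\ne*}p_b(y_b+d)$, and each $y_b+d$ is positive.

Move from $V^\circ$ to $V$ one coordinate at a time, so that $\pi_*$ stays positive. Raising coordinate $*$ cannot increase $f$. When coordinate $b$ is lowered, the mass leaving $b$ is shared equally among the other arms in the support, which include $*$. Per unit of mass, $f$ changes by at most $\sigma/4-d/(K-1)<0$.

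(b) Write $\pi=\pi(V)$, $Q=\sum_b(\pi_b-1/K)^2$ and $e_b=V_*-V_b-y_b\ge-\kappa$. The formula for $\pi$ gives $V_*-\sum_b\pi_bV_b\le\tau(\pi_*-1/K-Q)$. Hence
$$f(\pi)\le\kappa-\tau Q-\sum_b\pi_be_b.$$
If $Q\ge(64K)^{-2}$, this is at most $2\kappa-\sigma/(8192K)\le-10\kappa$.

Otherwise every $\pi_b$ is at least $1/(2K)$, and $|V_*-V_b|\le\sigma/32$ for all $b$. An arm with $|y_b|>\sigma/8$ then has $|e_b|>3\sigma/32$. Since $e_b\ge-\kappa$, this means $e_b>3\sigma/32$. So $f(\pi)\le2\kappa-3\sigma/(64K)\le-10\kappa$. $\square$

### D.2 Proof of part (a)

Use the bits of Section 2.2, with $d=\varepsilon/2$. Redefine
$$n=\lfloor10^{-6}T\sigma/K^2\rfloor,\qquad T_0=Kn,\qquad T_1=T-T_0-3,\qquad\tau=\frac{dT_1}{T-3\sigma/2}.$$
The hypothesis on $T$ ensures that $\tau\in[d-\kappa,d]$ and $n\kappa^2\ge400\log T$.

The policy pulls every arm $n$ times and obtains empirical means $V$. It draws from $\pi(V)$ for $T_1$ rounds. It then plays one *linear round*, in which arm $a$ has probability $(1+V_a-\langle V\rangle)/K$. It ends with the closing rounds.

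**I.i.d. bits.** We check the hypotheses of Lemma 2. Put $y_b=v_*-v_b$. We have $\|V-v\|_\infty\le\kappa/2$ except with probability $2KT^{-200}$, and we apply Lemma 3 with $V^\circ=V$.

If $\|y\|_\infty>\sigma/8$, then $F_*\le2(T_0+3)-10\kappa T_1+1\le-1$. Otherwise $\pi$ may be replaced by its affine formula, which gives
$$F_*\le\big[T_0+T_1(1-d/\tau)+(1-\sigma)+(2-\sigma/2)\big]\langle y\rangle-\big(KT_1/\tau+\tfrac32\big)\operatorname{Var}(v)+T^{-90}.$$
The square bracket vanishes by the choice of $\tau$. This proves (i).

For (ii), take $\mathsf N$ to be the conditional expected count, and define $\psi^\circ$ by substituting the affine formula for $\pi$. Then $\psi^\circ$ is a constant of size at most $3T^2$. It equals $\psi$ when $\|V-\ell\mathbf 1\|_\infty\le\kappa/2$, because one bit changes $V$ by only $1/n\le\kappa$. Fix the function $h$ given by Lemma 2.

**Adaptive corruption.** Let $v^\circ_*$ be the infimum, over $H$, of the mean bit of an optimal arm $*$. For $b\ne*$, let $v_b^\circ$ be the corresponding supremum. Put $y_b=v^\circ_*-v^\circ_b$ and $Y=\|y\|_\infty$. Define costs $k_*=0$ and $k_b=y_b+d$ for $b\ne*$. By (1), $\Delta_b\le Dk_b/d$. It suffices to show that
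$$\mathcal F:=\sum_bk_b\,\mathbb EN_b-dT(1-1/K)\le0.$$

Generate the exploration bits from independent uniform variables. This couples them with i.i.d. *extreme* bits of means $v^\circ$. The actual bits are at least the extreme bits for arm $*$, and at most the extreme bits for the other arms. Let $V^\circ$ be the empirical means of the extreme bits. If $Y>\sigma/8$, Lemma 3(b) gives $\mathcal F\le-1$ as before.

Now let $Y\le\sigma/8$. Then $k_b-\langle k\rangle\ge\sigma/2$ for $b\ne*$, and $\langle k\rangle-k_*\ge\sigma/2$. This has two consequences.

- Changing one exploration bit to its extreme value raises the expected cost of the linear round by at least $\sigma/(2T)$.
- Since $h>0$, the cost of the closing rounds is largest when their bit has its extreme mean. Their conditional contribution is then (4) at $v^\circ$, with $h(S)$ in place of $\bar h$. It varies with $S$ by at most $4YT^{-40}$.

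If $T^{-10}\le Y\le\sigma/8$, these facts and Lemmas 2 and 3(a) give
$$\mathcal F\le F_*(v^\circ)+T^{-40}\le4T^{-40}-\frac{Y^2}{4K}<0.$$

If $Y<T^{-10}$, change the exploration bits to their extreme values one at a time. No change raises $\pi_*$. So each change lowers $T_1f(\pi)$ by at most $2TY$, and lowers the closing contribution by at most $Y$. Both losses together are smaller than the increase $\sigma/(2T)$ in the linear round. This comparison holds on every sample path, so $\mathcal F\le F_*(v^\circ)\le0$.

Theorem 1(a) gives the matching lower bound. $\square$

### D.3 Proof of part (b)

We apply Lemma 3 with $d=D$ and $y_b=\Delta_b-D$ for $b\ne*$. Bounded horizons contribute $O(1)$, so assume that $T$ is large.

Let $n$ be the largest odd integer below $\delta T$, and put $T_1=T-Kn$ and $\tau=DT_1/T$. Choose $\delta>0$, independently of $T$, so small that $\tau\ge D-\kappa$ and $KnB\le10\kappa T_1$. Pull every arm $n$ times, let $V$ be the vector of sample medians, and draw from $\pi(V)$ afterwards. The regret minus $(1-1/K)DT$ is
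$$Kn\langle y\rangle+T_1\,\mathbb Ef(\pi(V)).\tag{17}$$

Let $V^\circ$ be the medians obtained by moving the outliers of arm $*$ to $-\infty$ and those of the other arms to $+\infty$. Then $V_*\ge V_*^\circ$ and $V_b\le V^\circ_b$, whatever the adversary does.

The modified samples are i.i.d. within each arm. So we may write $V_a^\circ=Q_a(U_a)$, where $Q_a$ is their quantile function and the $U_a$ are independent medians of $n$ uniform variables. Each $Q_a$ is $C^2$ near $\frac12$, with
$$Q_*(\tfrac12)=m(\mu_*)-D/2,\qquad Q_b(\tfrac12)=m(\mu_b)+D/2\quad(b\ne*).$$

Let $E$ be the event $\max_a|U_a-\frac12|\le\kappa'$, where the constant $\kappa'$ is small enough that $|V_a^\circ-Q_a(\frac12)|\le\kappa/2$ on $E$. The complement of $E$ has probability at most $2Ke^{-2n\kappa'^2}$, and so contributes $O(1)$ to (17).

If $\|y\|_\infty>\sigma/8$, Lemma 3(b) and the choice of $\delta$ bound (17) above by $O(1)$.

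Otherwise, note that $U_a$ is symmetric about $\frac12$ and has variance $O(1/n)$. Taylor's theorem gives $\mathbb E[(V^\circ_a-Q_a(\frac12))\mathbb 1_E]=O(1/n)$. By Lemma 3(a), (17) is at most
$$\big[Kn+T_1(1-D/\tau)\big]\langle y\rangle-\frac{KT_1}\tau\operatorname{Var}(y)+O(T/n)+O(1).$$
The square bracket is zero and $T/n$ is bounded, so (17) is again at most $O(1)$. All constants are uniform over means in $[0,B]$. Theorem 1(a) completes the proof. $\square$
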